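# The exact convergence region of a hybrid conjugate gradient projection method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The CHCG method of Halilu, Majumder, Waziri and Ahmed uses a conjugate gradient direction with a correction parameter $t$. It was proposed for nonexpansive, strongly monotone mappings and $1<t<2$. We determine how far these restrictions can be relaxed. Fix $t>0$ and any line search parameters. Then CHCG solves every solvable $L$-Lipschitz strongly monotone problem from every starting point, feasible or not, if and only if $t\le\frac12$ and $L<1+t$, or $\frac12\le t<2$ and $L<2\sqrt{2t}-t$, or $2\le t\le8$ and $L\le2$. Outside the closure of this region it also fails on unconstrained problems in the plane, provided the initial step and the line search constant $\sigma$ are small. For $t>1$, restarting at non-descent directions changes the condition to exactly $L<2\sqrt t$. For nonexpansive, $c$-strongly monotone mappings and $t<8$, the worst-case Q-linear factor is $1-\Theta(\sigma c)$ as $\sigma,c\to0$. No rule for choosing $t$ improves the order in $c$: on a symmetric $3\times3$ system constrained to a line, every two-term conjugate gradient method with the same projection step has factor at least $1-c-O(c^{4/3})$.

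**Keywords:** Correction parameter; Conjugate gradient method; Hyperplane projection; Global convergence; Lower bound

## 1. Introduction

We study the constrained equation

$$F(a)=0,\qquad a\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. A solution $a^*$ is always assumed to exist. Norms are Euclidean, $F_k=F(a_k)$, and $\hat x=x/\|x\|$.

Many derivative-free methods for (1) combine a conjugate gradient (CG) direction

$$d_0=-F_0,\qquad d_k=-\theta_kF_k+\beta_kd_{k-1} \tag{2}$$

with the hyperplane projection of Solodov and Svaiter [10], which Wang et al. [11] extended to convex constraints. Halilu et al. [4] derived such a method, called CHCG, from the Picard–Mann process of Khan [6]. Their $\beta_k$ contains a correction parameter $t\in(1,2)$. They state descent, global convergence and Q-linear convergence for nonexpansive, strongly monotone mappings with an error bound. They also report slow convergence or divergence for other values of $t$, and propose an eigenvalue analysis as future work, to find a $t$ that speeds up the method.

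Eigenvalue analysis of the direction matrix was used by Babaie-Kafaki and Ghanbari [3] for Dai–Liao methods. Sabi'u et al. [9] and Hamiss et al. [5] used related matrix analyses for monotone equations. Kimiaei et al. [7] obtained residual bounds and linear rates for general CG-type directions by enforcing angle and scaling safeguards, which CHCG does not have. These arguments give sufficient conditions. To prove that a condition is necessary, one has to find a problem on which the iteration actually produces a bad residual.

Lower bounds linear in the condition number are known for general first-order methods [2,13], but they use nonsymmetric problems. For gradient mappings, the square root of the condition number is attainable [8]. Those bounds therefore leave open whether a good choice of $t$ accelerates CHCG on gradient mappings.

This article gives necessary and sufficient conditions for CHCG to converge, and shows that no choice of $t$ accelerates it. Table 1 summarizes the results for strongly monotone mappings, constant $t>0$ and arbitrary starting points. As in [4], the starting point may be infeasible. The main necessity proof uses this freedom, and Theorem 4.4 removes it when the initial step and the line search constant are small.

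**Table 1.** Comparison with [4]. Here $L$ is the Lipschitz constant, $c$ the monotonicity constant and $\sigma$ the line search constant.

| Property | Stated in [4] | This article |
|---|---|---|
| $F_k^Td_k\le-\lVert F_k\rVert^2$ when $L=1$ | $1<t<2$ | iff $1\le t\le3$ |
| Convergence when $L=1$ | $1<t<2$ | iff $t\le8$ |
| Convergence when $1<t<2$ | $L=1$ | iff $L<2\sqrt{2t}-t$ |
| Convergence with restarts, $t>1$ | – | iff $L<2\sqrt t$ |
| Worst Q-linear factor, $L=1$, $t<8$ | less than 1 (for $1<t<2$) | $1-\Theta(\sigma c)$ as $\sigma,c\to0$ |

Section 2 recalls the algorithm, and Section 3 proves the positive results. Section 4 gives the matching examples, the lower bounds and an application to signal recovery. Section 5 concludes.

## 2. Preliminaries and algorithm

Let $P_\Omega$ be the projection onto $\Omega$. It satisfies $\|P_\Omega(x)-z\|\le\|x-z\|$ for all $z\in\Omega$. The coefficients of CHCG are

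$$\theta_k=\frac{s^Ts}{y^Ts},\qquad \beta_k=\frac{(\|y\|^2-t\,y^Ts)\,y^TF_k}{\|y\|^2\,y^Td_{k-1}},\qquad \gamma_k=\frac{y^Ty}{y^Ts}, \tag{3}$$

where $s=s_{k-1}$ and $y=y_{k-1}$. We define these vectors as in Algorithm 1 and Remark 3.2 of [4], and set the stopping tolerance to zero.

**Algorithm 1 (CHCG [4]).**

**Input:** $a_0\in\mathbb R^n$, $\rho\in(0,1)$ and $t,\xi,\sigma,\gamma_0>0$. Set $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise compute $d_k$, and $\gamma_k$ if $k\ge1$, from (2) and (3).

**Step 2:** For $\alpha=\xi,\xi\rho,\xi\rho^2,\dots$, put $\mu_k=\alpha+\alpha^2\gamma_k$, $s_k=\mu_kd_k$ and $r_k=a_k+s_k$, until

$$-F(r_k)^Ts_k\ge\sigma\|s_k\|^2. \tag{4}$$

**Step 3:** Put $y_k=F(r_k)-F_k$ and

$$\lambda_k=\frac{-F(r_k)^Ts_k}{\|F(r_k)\|^2},\qquad p_k=a_k-\lambda_kF(r_k),\qquad a_{k+1}=P_\Omega(p_k). \tag{5}$$

**Step 4:** Increase $k$ by one and return to Step 1.

We say that CHCG *breaks down* if $F_k\ne0$ and $F_k^Td_k\ge0$. If then $d_k\ne0$, monotonicity shows that Step 2 never ends. If $d_k=0$, the iterate does not move and the next direction is undefined. *Restarted CHCG* replaces every such $d_k$ by $-F_k$.

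For $k\ge1$, with $s=s_{k-1}$, $y=y_{k-1}$ and $y^Ts>0$, define

$$\ell_k=\frac{\|y\|}{\|s\|},\qquad u_k=\hat s^T\hat y,\qquad w_k=\ell_k-tu_k,\qquad e_k=-\hat F_k,$$

$$q_k=e_k-w_k(\hat y^Te_k)\hat s,\qquad m_k=w_k(\hat s^Te_k)(\hat y^Te_k).$$

Since $d_{k-1}$ is parallel to $s$, (3) gives $\gamma_k=\ell_k/u_k$ and

$$d_k=\frac{\|F_k\|}{\ell_ku_k}\,q_k,\qquad -F_k^Td_k=\frac{1-m_k}{\ell_ku_k}\|F_k\|^2. \tag{6}$$

Thus breakdown means $m_k\ge1$. At $k=0$ and at restarts we set $m_k=0$.

For a unit vector $e$,

$$4(\hat s^Te)(\hat y^Te)=\big((\hat s+\hat y)^Te\big)^2-\big((\hat s-\hat y)^Te\big)^2.$$

Hence $m_k$ lies between $m^+(\ell_k,u_k)$ and $m^-(\ell_k,u_k)$, where

$$m^+(\ell,u)=\tfrac12(\ell-tu)(1+u),\qquad m^-(\ell,u)=\tfrac12(tu-\ell)(1-u). \tag{7}$$

The value $m^\pm$ is attained when $e_k$ is parallel to the nonzero vector $\hat s\pm\hat y$.

Finally, define

$$\Lambda(t)=\min_{0\le u\le1}\Big(tu+\frac2{1+u}\Big)=\begin{cases}1+t,&0<t\le\frac12,\\ 2\sqrt{2t}-t,&\frac12\le t\le2,\\ 2,&t\ge2,\end{cases} \tag{8}$$

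and let $\mathcal R$ be the set of positive pairs $(t,L)$ such that

$$\big(t<2\ \text{ and }\ L<\Lambda(t)\big)\qquad\text{or}\qquad\big(2\le t\le8\ \text{ and }\ L\le2\big).$$

## 3. Convergence analysis

**Assumption 3.1.** For all $x,z\in\mathbb R^n$:

(A1) $\|F(x)-F(z)\|\le L\|x-z\|$.

(A2) $(x-z)^T(F(x)-F(z))\ge c\|x-z\|^2$.

Let $\mathcal P_L$ be the class of solvable problems (1), in any dimension, that satisfy (A1) and satisfy (A2) for some $c>0$. A method *solves* $\mathcal P_L$ if, on every such problem and from every $a_0\in\mathbb R^n$, it does not break down and either stops at $a^*$ or converges to $a^*$.

**Remark 3.2.** We do not use the convergence results of [4], for two reasons.

(a) They also assume $\eta\|a-a^*\|\le\|F(a)\|^2$ near $a^*$, with $\eta>0$. This contradicts (A1) when $0<\|a-a^*\|<\eta/L^2$.

(b) The proof of [4, Lemma 3.3] discards the term $\beta_kF_k^Td_{k-1}$, which can be positive. Its conclusion is nevertheless true, as Lemma 3.6(c) and (6) show.

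Put $W=\max\{L,t\}$, so that $|w_k|\le W$, and

$$h_0=\min\Big\{\xi,\ \frac\xi L,\ \frac{\rho^2}{(L+\sigma)(1+W)}\Big\}.$$

**Lemma 3.3.** *Suppose (A1) holds and $m_k<1$. Then Step 2 terminates and $\|s_k\|\ge h_0(1-m_k)\|F_k\|$.*

**Proof.** By (A1), every trial step of length at most $-F_k^T\hat d_k/(L+\sigma)$ satisfies (4). The first trial has length at least $\xi\|d_k\|$, and each later trial is at least $\rho^2$ times as long as its predecessor. So

$$\|s_k\|\ge\min\Big\{\xi\|d_k\|,\ \frac{\rho^2(-F_k^T\hat d_k)}{L+\sigma}\Big\}.$$

This proves the claim at $k=0$ and at restarts. In the other cases, (6) gives $\|d_k\|\ge(1-m_k)\|F_k\|/L$ and $-F_k^T\hat d_k=(1-m_k)\|F_k\|/\|q_k\|$, where $\|q_k\|\le1+W$. □

The next lemma is the basic estimate of [10], with the strong monotonicity term retained as in the analysis of hybrid proximal methods [1].

**Lemma 3.4.** *Suppose (A2) holds with $c\ge0$. For any step $s_k$ with $F(r_k)^Ts_k<0$, the update (5) satisfies*

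$$\|a_{k+1}-a^*\|^2\le\|a_k-a^*\|^2-\lambda_k\big(-F(r_k)^Ts_k+2c\|r_k-a^*\|^2\big), \tag{9}$$

$$(a_k-a^*)^T(p_k-a^*)\ge\lambda_kc\|r_k-a^*\|^2. \tag{10}$$

*If $a_k\in\Omega$, then also $\|a_{k+1}-a_k\|\le\|s_k\|$.*

**Proof.** Translate so that $a^*=0$, and put $g=F(r_k)$. Then $a_k=p_k+\lambda_kg$ and $g^Tp_k=g^Tr_k\ge c\|r_k\|^2$. Expanding $\|a_k\|^2$ and using $\|a_{k+1}\|\le\|p_k\|$ gives (9). Expanding $a_k^Tp_k$ gives (10). The last claim follows from $\|p_k-a_k\|\le\|s_k\|$. □

In particular, if $c>0$, $\Omega$ is a line through $a^*=0$ and $a_k\in\Omega$, then (10) shows that $a_{k+1}$ is a positive multiple of $a_k$.

**Lemma 3.5.** *Suppose (A1) holds, (A2) holds with $c\ge0$, and the directions are defined and satisfy $m_k\le1-\nu$ for a fixed $\nu>0$. Put $h=\nu h_0$ and $K=L+1/h$. Then the iterates stop at a zero of $F$ or converge to a solution, and*

$$\sum_k\|F_k\|^2\le\frac{K^2}{\sigma^2h^2}\|a_0-a^*\|^2, \tag{11}$$

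$$\|a_{k+1}-a^*\|^2\le\Big(1-\frac{2\sigma c}{(K+L)^2}\Big)\|a_k-a^*\|^2. \tag{12}$$

**Proof.** Put $g=F(r_k)$. Lemma 3.3 gives $\|g\|\le\|F_k\|+L\|s_k\|\le K\|s_k\|$, and (4) gives $\lambda_k\ge\sigma\|s_k\|^2/\|g\|^2$. Hence $\lambda_k(-g^Ts_k)\ge\sigma^2h^2\|F_k\|^2/K^2$, and summing (9) yields (11).

If the sequence is infinite, it is bounded, and by (11) its cluster points are solutions. Applying (9) to one of them proves convergence.

Since also $\|g\|\le L\|r_k-a^*\|$, we have

$$\|a_k-a^*\|\,\|g\|\le\big(\|s_k\|+\|r_k-a^*\|\big)\|g\|\le(K+L)\|s_k\|\,\|r_k-a^*\|.$$

Therefore $\lambda_k\|r_k-a^*\|^2\ge\sigma\|a_k-a^*\|^2/(K+L)^2$, and (9) yields (12). □

**Lemma 3.6.** *Let $(\ell,u)$ range over $(0,L]\times(0,1]$.*

*(a) Both $m^+<1$ and $m^-<1$ hold throughout if and only if $(t,L)\in\mathcal R$.*

*(b) If $L<\Lambda(t)$ and $t<8$, then $m^\pm\le1-\min\{(\Lambda(t)-L)/2,\ 1-t/8\}$.*

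*(c) If $L=1$, both inequalities $1-m^\pm\ge\ell u$ hold throughout if and only if $1\le t\le3$.*

**Proof.** We have

$$1-m^+=\frac{1+u}2\Big(tu+\frac2{1+u}-\ell\Big).$$

The minimizer in (8) is unique. It is positive for $t<2$ and zero for $t\ge2$. Moreover $m^-<t/8$ throughout, while $m^-(\ell,\frac12)=t/8-\ell/4$. These facts give (a) and (b).

For (c), the functions $2(1-m^\pm-\ell u)$ are affine in $\ell$. At $\ell=1$ they equal

$$(1-u)^2+(t-1)u(1+u)\qquad\text{and}\qquad(1-u)(3-tu).$$

Both are nonnegative for all $u$ exactly when $1\le t\le3$. For such $t$ they are also positive at $\ell=0$, where they equal $2+tu(1+u)$ and $2-tu(1-u)$. □

**Theorem 3.7.** *If $(t,L)\in\mathcal R$, then CHCG solves $\mathcal P_L$ with the Q-linear rate (12). If $L<\Lambda(t)$ and $t<8$, the constant $K$ does not depend on $c$.*

**Proof.** The pairs $(\ell_k,u_k)$ lie in the compact subset of $(0,L]\times(0,1]$ on which $\ell u\ge c$. By (7) and Lemma 3.6(a), $m_k\le1-\nu$ for some $\nu>0$, so Lemma 3.5 applies. The second claim follows from Lemma 3.6(b). □

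A restart only guarantees $m_k<1$, with no uniform margin. The next proof therefore compares consecutive directions.

**Theorem 3.8.** *If $L<2\sqrt t$, then restarted CHCG solves $\mathcal P_L$.*

**Proof.** By Lemma 3.3 the method is well defined. Suppose it neither stops nor converges to $a^*$. By (9) and (A2), $\|F_k\|$ is bounded above and bounded away from zero. Monotonicity and (4) give $\sigma\|s_k\|\le\|F_k\|$, so $F(r_k)$ is bounded. The decrease in (9) is at least $\sigma^2\|s_k\|^4/\|F(r_k)\|^2$, and hence $s_k\to0$.

Lemma 3.3 now shows that there are finitely many restarts and that $m_k\to1$. Lemma 3.4 gives $e_{k+1}-e_k\to0$. For large $k$ we have $\hat s_k=\hat q_k$, and so

$$\frac{1-m_k}{\|q_k\|}=\hat s_k^Te_k=|\hat s_k^Te_{k+1}|+o(1)\ge\frac{m_{k+1}}W+o(1).$$

It follows that $q_k\to0$. On the other hand, $w_ku_k\le(L-tu_k)u_k\le L^2/(4t)<1$. Therefore

$$\|q_k\|\ge|\hat y_{k-1}^Tq_k|=(1-w_ku_k)\,|\hat y_{k-1}^Te_k|\ge\Big(1-\frac{L^2}{4t}\Big)\frac{m_k}W,$$

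which contradicts $q_k\to0$. □

## 4. Worst-case examples

In this section $b$ is the first coordinate vector and $R_\varphi$ is the rotation of the plane by $\varphi$. A matrix is called positive definite if its symmetric part is.

### 4.1. Sharpness of the convergence region

We first show that the algorithm attains the extreme values in (7).

**Lemma 4.1.** *Fix the parameters of CHCG, a sign $\pm$, $\ell>0$ and $u\in(0,1]$, with $u<1$ if the sign is minus. There are a positive definite $2\times2$ matrix $A$ with $\|A\|=\ell$ and a point $a_0\in\mathbb R^2$ such that, for $F(a)=Aa$ and $\Omega=\mathbb R^2_+$,*

$$F_1\ne0,\qquad(\ell_1,u_1)=(\ell,u),\qquad m_1=m^\pm(\ell,u).$$

**Proof.** *Case 1: $u=1$.* Take $A=\ell I$ and $a_0=b$. By (4), $a_1=r_0$ is a positive multiple of $b$. So $e_1=\hat s_0=\hat y_0$.

*Case 2: $u=\cos\varphi$ with $0<\varphi<\pi/2$.* For $\kappa\ge1$ close to 1, the matrix $A=\ell R_\varphi\operatorname{diag}(1,1/\kappa)$ is positive definite and has norm $\ell$. Take

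$$a_0=-A^{-1}b=\ell^{-1}(-\cos\varphi,\ \kappa\sin\varphi)^T.$$

Then $d_0=b$ and $F(a_0+\mu b)=-b+\mu\ell R_\varphi b$. So $(\ell_1,u_1)=(\ell,u)$, and $p_0-a_0$ depends neither on $\kappa$ nor on $\Omega$.

Let $\omega=\varphi/2$ for the plus sign and $\omega=(\varphi+\pi)/2$ for the minus sign. Then $R_\omega b$ is parallel to $\hat s_0\pm\hat y_0$. Put

$$v=A^{-1}R_\omega b=\ell^{-1}\big(\cos(\omega-\varphi),\ \kappa\sin(\omega-\varphi)\big)^T.$$

The number $p_0^Tv$ is a quadratic polynomial in $\kappa$ with leading coefficient $\ell^{-2}\sin\varphi\,\sin(\omega-\varphi)\ne0$. Fix $\kappa$ so that $p_0^Tv\neq0$.

Choose an orthonormal basis $b_1,b_2$ with $b_1=\pm\hat v$, $p_0^Tb_1>0$ and $p_0^Tb_2\le0$. Let $\Omega$ be the cone that it generates. Then $a_1=(p_0^Tb_1)b_1$, so $F_1$ is a nonzero multiple of $R_\omega b$ and $m_1=m^\pm(\ell,u)$. The algorithm commutes with orthogonal changes of coordinates, and in the new basis $\Omega=\mathbb R^2_+$. □

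**Theorem 4.2.** *Fix any $\rho\in(0,1)$ and $t,\xi,\sigma,\gamma_0>0$.*

*(a) CHCG solves $\mathcal P_L$ if and only if $(t,L)\in\mathcal R$. Otherwise it breaks down at $k=1$ on a linear problem with $\Omega=\mathbb R^2_+$, from a starting point that may be infeasible.*

*(b) The inequality $F_k^Td_k\le-\|F_k\|^2$ holds in every run on $\mathcal P_1$ if and only if $1\le t\le3$.*

**Proof.** Sufficiency follows from Theorem 3.7 for (a), and from (6), (7) and Lemma 3.6(c) for (b). If the stated condition fails, Lemma 3.6 gives a pair $(\ell,u)$ and a sign for which $m^\pm\ge1$ in case (a), or $1-m^\pm<\ell u$ in case (b). Neither can happen with the minus sign and $u=1$, because $m^-(\ell,1)=0$. So Lemma 4.1 applies. □

For the value $t=1.2$ used in [4], the threshold is $\Lambda(1.2)\approx1.898$.

Without constraints, the iteration itself must steer the residual into the bad position. We arrange this by modifying a linear mapping on very small discs. Let $\mathcal A$ be the open convex set of positive definite $2\times2$ matrices of norm less than $L$.

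**Lemma 4.3.** *Let $A\in\mathcal A$ and $B\in\mathcal A\cup\{0\}$. There are $R>1$, $L'<L$ and a monotone $L'$-Lipschitz mapping $G:\mathbb R^2\to\mathbb R^2$ with $G(x)=Bx$ for $\|x\|\le1$ and $G(x)=Ax$ for $\|x\|\ge R$.*

**Proof.** Suppose $B\in\mathcal A$. For $1\le\|x\|\le R$ put

$$G(x)=Bx+\frac{\log\|x\|}{\log R}(A-B)x.$$

Its Jacobian is within $\|A-B\|/\log R$ of the segment $[A,B]$. For large $R$, all the Jacobians therefore lie in a compact subset of $\mathcal A$. Integration along segments proves the claim.

If $B=0$, let $G_1$ be the mapping just constructed for $(L/4)I$. Put $G(x)=\frac L2(\|x\|-1)\hat x$ for $1\le\|x\|\le2$, and $G(x)=2G_1(x/2)$ for $\|x\|\ge2$. The pieces agree on the circles where they meet. On $1<\|x\|<2$ the Jacobian is symmetric with eigenvalues in $[0,L/2]$. □

To *insert $B$ at $z$ with radius $\delta$* means to replace $Ax$ by $Az+\delta G((x-z)/\delta)$ on the disc $\|x-z\|\le R\delta$. This keeps the value at $z$ and changes the mapping by $O(\delta)$. Insertions on disjoint discs preserve monotonicity and a Lipschitz bound below $L$ that is independent of the radii.

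**Theorem 4.4.** *Suppose $t>8$ or $L>\Lambda(t)$. There is $\sigma_0=\sigma_0(t,L)>0$ with the following property. For all $\sigma<\sigma_0$, all $\rho$ and $\gamma_0$, and all sufficiently small $\xi$, CHCG breaks down at some $k\le3$ on a problem in $\mathcal P_L$ with $\Omega=\mathbb R^2$.*

**Proof.** We first show that iteration $k=1$ can be made to imitate a steepest descent step of prescribed length.

Let $A\in\mathcal A$ and $h>0$ satisfy $\sigma_0:=1/h-b^TAb>0$. They will be chosen below. Put $a_0=-A^{-1}b$ and $\bar r=a_0+hb$. Let $\bar p$ be the projection of $a_0$ onto the line through $\bar r$ orthogonal to $A\bar r$.

Put $\mu=\xi+\xi^2\gamma_0$ and $\varepsilon=(1+t)\xi/h$. Starting from $Ax$, insert the zero matrix at $a_0$ with radius $\mu$, and then add $\varepsilon(x-a_0)$. For small $\xi$ the resulting $F$ is $L$-Lipschitz and strongly monotone, so it has a zero. As $\xi\to0$, $F(x)\to Ax$ uniformly on bounded sets.

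We have $d_0=b$ and $F(a_0+\mu b)=-(1-\varepsilon\mu)b$. For small $\xi$ the first trial is accepted, and $a_1=r_0=a_0+\mu b$. Then $\ell_1=\gamma_1=\varepsilon$ and $u_1=1$. By (6), the first trial step at $k=1$ is

$$(\xi+\xi^2\varepsilon)\,\frac{(1+t-\varepsilon)(1-\varepsilon\mu)}{\varepsilon}\,b\ \longrightarrow\ hb.$$

It is accepted for small $\xi$ because $\sigma<\sigma_0$. Thus, as $\xi\to0$,

$$s_1\to hb,\qquad y_1\to hAb,\qquad r_1\to\bar r,\qquad a_2\to\bar p,\qquad F_2\to A\bar p. \tag{13}$$

*Case 1: $t>8$.* Take

$$A=\ell\begin{pmatrix}1/2&-3\sqrt3/2\\ \sqrt3/2&13/8\end{pmatrix},\qquad h=\frac4{5\ell}.$$

The symmetric part of $A$ has positive diagonal and determinant $\ell^2/16$, and $\sigma_0=3\ell/4$. Choose $\ell>0$ so small that $A\in\mathcal A$ and $t/8-\ell/4>1$. Direct calculation gives

$$A\bar r=\tfrac15(-3,\ 2\sqrt3)^T,\qquad \bar p=a_0-\tfrac4{7\ell}A\bar r,\qquad A\bar p=\tfrac15(1,\ -\sqrt3)^T.$$

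By (13), $w_2\to\ell-t/2$, $\hat s_1^Te_2\to-\frac12$ and $\hat y_1^Te_2\to\frac12$. Hence $m_2\to t/8-\ell/4>1$.

*Case 2: $L>\Lambda(t)$.* Choose $\ell<L$ and $u=\cos\varphi\in(0,1)$, with $0<\varphi<\pi/2$, such that $m^+(\ell,u)>1$. Then $\ell>1>\tan(\varphi/2)$. Identify $\mathbb R^2$ with $\mathbb C$, so that $b=1$.

First evaluate $e_2$ and $q_2$ on the limiting data in (13) with $A=i\ell$. Then $-A\bar p=1/(1+ih\ell)$. With $\chi=\arctan(h\ell)$, we get $e_2=e^{-i\chi}$ and $q_2=e_2+\ell\sin\chi$. The counterclockwise angle $\psi$ from $e_2$ to $q_2$ is acute and satisfies

$$\tan\psi=\frac{\ell\sin^2\chi}{1+\ell\sin\chi\cos\chi}.$$

This tends to $0$ as $h\to0$ and to $\ell$ as $h\to\infty$. Fix $h$ so that $\psi=\varphi/2$. Since $\cos^2(\varphi/2)=(1+u)/2$,

$$(\ell-tu)\cos\psi\,\cos(\varphi-\psi)>1. \tag{14}$$

Now fix $A=c'+i\ell$, with $c'>0$ so small that $A\in\mathcal A$, $\sigma_0>0$, and the corresponding angle $\psi$ is still acute and satisfies (14).

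By (13), $\gamma_2$ and $d_2$ have finite limits, and the limit of $d_2$ is a descent direction. So $\delta=(\xi+\xi^2\gamma_2)\|d_2\|$ tends to zero. Modify $F$ by also inserting $B=\ell e^{-i\varphi}$ at $a_2$ with radius $\delta$, before the term $\varepsilon(x-a_0)$ is added.

The vector $A\bar r$ is neither orthogonal nor parallel to $b$, so $\bar p$ differs from both $a_0$ and $\bar r$. For small $\xi$, the new disc therefore misses the first disc and the point $r_1$. The value at $a_2$ is kept, so the run up to $d_2$ is unchanged.

The first trial at $k=2$ has length $\delta\to0$ and is accepted. Then $y_2=(B+\varepsilon)s_2$ and $\|a_3-a_2\|\le\delta$. In the limit, $\hat s_2$ and $\hat y_2$ make the angles $\psi$ and $\psi-\varphi$ with $e_3$. So $m_3$ tends to the left side of (14), and CHCG breaks down for small $\xi$. □

The next example has a feasible starting point and works for all line search parameters. No test of the angle between $d_k$ and $-F_k$ detects its failure.

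**Theorem 4.5.** *Fix the parameters of CHCG with $t>1$, and let $L\ge2\sqrt t$. There are a problem in $\mathcal P_L$, with $\Omega$ a line in $\mathbb R^2$, and a point $a_0\in\Omega$ such that every $d_k$ is a positive multiple of $-F_k$ and $\{a_k\}$ converges to a non-solution. Hence, for $t>1$, restarted CHCG solves $\mathcal P_L$ if and only if $L<2\sqrt t$.*

**Proof.** Put $\ell=2\sqrt t$ and $u=\cos\varphi=1/\sqrt t$. Let $A=\ell R_\varphi\operatorname{diag}(1,\kappa)$, with $\kappa<1$ so close to 1 that $A$ is positive definite. Let $a_0=-A^{-1}b$ and $\Omega=\mathbb Ra_0$. Since $a_0$ is not parallel to $b$, there is $v=(1,v_2)^T$ with $v^Ta_0=0$. Define

$$F(x)=A\big(x-\varepsilon f(v^Tx)\,b\big),\qquad f(z)=\frac{z|z|}{1+|z|}.$$

Since $0\le f'<1$, each Jacobian has the form $\ell R_\varphi D$ with

$$D=\begin{pmatrix}1-\delta&-\delta v_2\\0&\kappa\end{pmatrix},\qquad0\le\delta\le\varepsilon.$$

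The matrix $I-DD^T$ has lower diagonal entry $1-\kappa^2>0$ and determinant $2\delta(1-\kappa^2)+O(\delta^2)$. So, for all small $\varepsilon>0$, $F$ is $\ell$-Lipschitz. It also satisfies (A2) with a constant $c>0$ independent of $\varepsilon$. On $\Omega$ we have $F(x)=Ax$, and the solution is $0$.

Suppose $a_k$ is a positive multiple of $a_0$ and $s_k=z_kb$ with $z_k>0$, as holds for $k=0$. By (10), $a_{k+1}$ is a positive multiple of $a_0$, so $e_{k+1}=b$. Moreover

$$y_k=(1-\delta_k)As_k,\qquad\delta_k=\frac{\varepsilon z_k}{1+z_k}.$$

Thus $u_{k+1}=u$, $\ell_{k+1}u=2(1-\delta_k)$ and $m_{k+1}=1-2\delta_k$. By (6),

$$d_{k+1}=-\frac{\delta_k}{1-\delta_k}F_{k+1},$$

which continues the induction.

By (9), $\|a_k\|\le\|a_0\|$ and hence $\|F_k\|\le1$. Also $\mu_k\le M:=\xi+\xi^2\max\{\gamma_0,2t\}$. For small $\varepsilon$ it follows that $z_0\le M$ and $z_{k+1}\le2M\varepsilon z_k$, so

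$$\sum_{k\ge1}\|a_{k+1}-a_k\|\le\sum_{k\ge1}z_k\le4M^2\varepsilon.$$

On the other hand, (10), (4), (A1) and Lemma 3.3 give

$$\|a_0\|\,\|a_1\|\ge\lambda_0c\|r_0\|^2\ge\frac{\sigma c\|s_0\|^2}{L^2}\ge\frac{\sigma ch_0^2}{L^2}.$$

This bound does not depend on $\varepsilon$. For small $\varepsilon$, the iterates therefore converge to a nonzero point. No restart occurs, so the last claim follows from Theorem 3.8. □

### 4.2. Lower bounds on the rate

For $L=1$, $t<8$ and $\sigma\le1$, Theorem 3.7 gives a Q-linear factor of at most $1-C'\sigma c$, where $C'>0$ depends only on $t,\xi,\rho$. This is sharp in both $\sigma$ and $c$.

**Theorem 4.6.** *Fix $t\in(0,8)$, $\xi$ and $\rho$. There is $C>0$ such that, for all sufficiently small $\sigma$ and $c$, the following holds. Some linear problem in $\mathbb R^3$ satisfying (A1) with $L=1$ and (A2) has a feasible starting point from which CHCG gives*

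$$\|a_{k+1}-a^*\|\ge(1-C\sigma c)\|a_k-a^*\|>0\qquad(k\ge1).$$

**Proof.** Let $F(a)=Aa$ with $A=\operatorname{diag}(c,R_\varphi)$ and $\cos\varphi\ge c$. Let $a_0=v=(1,\sqrt c,0)^T$ and $\Omega=\mathbb Rv$. By Theorem 3.7 there is no breakdown. By (10), every $a_k$ is a positive multiple of $v$, so every $d_k$ is a negative multiple of $Av$. For $k\ge1$, the pair $(\ell_k,u_k)=(\ell,u)$ is therefore constant, with

$$\ell^2=\frac{1+c^3}{1+c},\qquad\ell u=\frac{c^2+\cos\varphi}{1+c}.$$

By (6), the trial step belonging to $\alpha$ is $-hF_k$, where

$$h=\Big(\alpha+\frac{\alpha^2\ell}u\Big)\frac{1-\ell u+tu^2}{\ell u}.$$

Condition (4) reads $\Phi:=h(\ell u+\sigma)\le1$.

At $c=\sigma=0$ we have $\Phi=(\alpha+\alpha^2/u)(1-u+tu^2)$ with $u=\cos\varphi$. Fix $\alpha=\xi\rho^j$ so that this is less than 1 at $u=\frac12$. Then fix $u_0\in(0,\frac12)$ at which it exceeds 1. For small $\sigma$ and $c$, continuity gives a $\varphi$ with $\cos\varphi\in[u_0,\frac12]$ and $\Phi=1$. Since $\Phi$ increases strictly with $\alpha$, Step 2 selects this $\alpha$ at every $k\ge1$, and (4) holds with equality.

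For small $c$ we have $h\le1/(\ell u)\le2/u_0$. The component of $F(r_k)$ orthogonal to $s_k$ gives

$$\|F(r_k)\|^2\ge\ell^2(1-u^2)\|s_k\|^2\ge\tfrac12\|s_k\|^2,$$

so $\lambda_k\le2\sigma$. Finally,

$$a_{k+1}=\Big(1-\lambda_k\frac{v^TAv-h\,v^TA^2v}{\|v\|^2}\Big)a_k,$$

where $v^TAv\le2c$ and $v^TA^2v\ge-c$. The claim follows with $C=4(1+1/u_0)$. □

We now allow arbitrary coefficients and step lengths, even ones chosen with full knowledge of the problem. A *residual span method* is any iteration (5) with $r_k=a_k+s_k$ and

$$s_k\in\operatorname{span}\{F_0,\dots,F_k\},\qquad F(r_k)^Ts_k<0.$$

This covers every direction of the form (2). In particular, it covers CHCG with any sequence of correction parameters $t_k$, with or without restarts, for as long as it does not break down.

**Theorem 4.7.** *Let $0<c\le10^{-3}$.*

*(a) There is a symmetric $3\times3$ matrix $A$ with spectrum in $[c,1]$ such that, for $F(a)=Aa$, $\Omega=\mathbb Rb$ and $a_0=b$, every residual span method satisfies*

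$$\|a_{k+1}-a^*\|\ge(1-c-10c^{4/3})\|a_k-a^*\|\qquad(k\ge0).$$

*(b) The same holds for $\Omega=\mathbb R^3_+$ if the steps satisfy (4) with $\sigma\ge2c^{1/3}$.*

*(c) The term $c$ is sharp. If $F$ is a gradient satisfying (A1) with $L=1$ and (A2), then for every $\Omega$ containing $a^*$, the steps $s_k=-F_k/(1+\sqrt c)$ give a Q-linear factor of at most $1-c+O(c^{3/2})$.*

**Proof.** Put $\delta=c^{1/3}\le0.1$ and

$$A=\begin{pmatrix}\kappa_1&\kappa_2&0\\ \kappa_2&\frac12&-\kappa_3\\0&-\kappa_3&\frac12\end{pmatrix},\qquad\kappa_1=c(1+\delta),\quad\kappa_2=\delta^{5/2},\quad\kappa_3=\tfrac12-2\delta.$$

The inequalities $2\kappa_2|x_1x_2|\le c\delta x_1^2+\delta x_2^2$ and $2|x_2x_3|\le x_2^2+x_3^2$ give $c\|x\|^2\le x^TAx\le\|x\|^2$. The solution is $a^*=0$.

(a) Suppose $a_0,\dots,a_k$ are positive multiples of $b$. By homogeneity we may take $a_k=b$. All residuals so far are parallel to $Ab$, so $s_k=-hAb$. Monotonicity and $F(r_k)^Ts_k<0$ force $h>0$. With $N=(\kappa_1^2+\kappa_2^2)^{1/2}$,

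$$g:=F(r_k)=\big(\kappa_1-hN^2,\ \ \kappa_2\big(1-h(\kappa_1+\tfrac12)\big),\ \ h\kappa_2\kappa_3\big)^T.$$

The Cauchy–Schwarz inequality and $\|g\|^2\ge2g_3(g_1^2+g_2^2)^{1/2}$ give

$$0<\lambda_k=\frac{h(\kappa_1g_1+\kappa_2g_2)}{\|g\|^2}\le\frac N{2\kappa_2\kappa_3}.$$

Since $g_1\le\kappa_1$,

$$\lambda_kg_1\le c\,\frac{(1+\delta)\sqrt{1+\delta(1+\delta)^2}}{1-4\delta}\le c\,\frac{1+2\delta}{1-4\delta}\le c(1+10\delta).$$

As $a_{k+1}=(1-\lambda_kg_1)b$, this proves the bound and continues the induction.

(b) Since $g_3>0$, the projection onto $\mathbb R^3_+$ gives the same point provided $g_2\ge0$. If $g_2<0$, then $h>1$, and (4) yields

$$\sigma\kappa_2^2<\sigma hN^2\le\kappa_1g_1+\kappa_2g_2\le\kappa_1^2.$$

So $\sigma<\delta(1+\delta)^2<2\delta$, contrary to the assumption.

(c) Put $h=1/(1+\sqrt c)$ and $g=F(r_k)=y_k-s_k/h$. By (A1), $-g^Ts_k\ge\sqrt c\,\|s_k\|^2$. A 1-Lipschitz gradient of a convex function satisfies $\|y_k\|^2\le y_k^Ts_k$ [8, Theorem 2.1.5]. Hence $g^T(s_k+hg)=hg^Ty_k\le0$, which means $\lambda_k\ge h$. By the Cauchy–Schwarz inequality, the decrease in (9) is at least

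$$h\big(\sqrt c\,\|s_k\|^2+2c\|r_k-a^*\|^2\big)\ge\frac{2c}{(1+\sqrt c)(1+2\sqrt c)}\|a_k-a^*\|^2.$$

Taking square roots in (9) gives the claim. □

Thus every residual span method needs at least $(1-o(1))\,c^{-1}\log(1/\epsilon)$ iterations to reduce the error by a factor $\epsilon$ on this problem, as $c\to0$. The accelerated projected gradient method needs only order $c^{-1/2}$ iterations, up to logarithms [8].

### 4.3. Applications in compressive sensing

For $\tau>0$, consider the problem $\min_a\frac12\|\bar w-Qa\|^2+\tau\|a\|_1$. Following [12], it is treated in [4] through the equivalent, solvable equation

$$F(z)=\min\{z,\ Hz+\bar c\}=0,\qquad z\in\mathbb R^{2n}_+, \tag{15}$$

where

$$H=\begin{pmatrix}Q^TQ&-Q^TQ\\-Q^TQ&Q^TQ\end{pmatrix},\qquad\bar c=\tau\mathbf 1+\begin{pmatrix}-Q^T\bar w\\Q^T\bar w\end{pmatrix}.$$

Even when $Q$ has orthonormal rows, this $F$ is neither nonexpansive nor strongly monotone. It can also happen that $y_{k-1}=0$, so that (3) is undefined. In that case we restart with $d_k=-F_k$ and $\gamma_k=\gamma_0$.

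**Theorem 4.8.** *Fix $\rho,\xi,\sigma,\gamma_0$. If $\|Q\|\le1$ and $1<t<8$, then CHCG with this convention stops at or converges to a solution of (15), and $\min_{j\le k}\|F_j\|=O(k^{-1/2})$. If $t<1$, it breaks down from a feasible point on an instance with $\|Q\|=1$.*

**Proof.** The spectrum of $H$ lies in $[0,2]$. So $z-F(z)=((I-H)z-\bar c)_+$ is a nonexpansive function of $z$. Hence $F$ is monotone and 2-Lipschitz, and $\|s_k-y_k\|\le\|s_k\|$. Whenever $y_{k-1}\ne0$, this gives $0<\ell_k\le2u_k$. By (7),

$$m_k\le\max\{2-t,\ t/8\}<1.$$

Lemma 3.5 applies with $c=0$, and every zero of $F$ is feasible. This proves the first claim.

Now let $t<1$. Take $n=1$, $Q=1$, $\bar w=0$ and $z_0=(N+1,N)^T$. For large $N$ and $\tau\le1$, the first iteration takes place in the interior of the orthant, in a region where $F(z)=Hz+\tau\mathbf 1$. With $v=(1,-1)^T$,

$$F_0=v+\tau\mathbf 1,\qquad F(r_0)=(1-2\mu_0)v+\tau\mathbf 1.$$

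By (4) and Lemma 3.3, $1-2\mu_0\ge\sigma h_0-\tau^2$. As $\tau\to0$, it follows that $\lambda_0=\mu_0+O(\tau^2)$ and $F_1=(1-2\mu_0)v+O(\tau)$. So $\hat s_0$, $\hat y_0$ and $e_1$ all tend to $-\hat v$, and $\ell_1\to2$. Therefore $m_1\to2-t>1$. □

## 5. Conclusion

For strongly monotone mappings and arbitrary starting points, the convergence region of CHCG is exactly $\mathcal R$, whatever the line search parameters. The values $2\le t\le3$, which lie outside the interval suggested by the Picard–Mann process, are the only ones that admit the largest Lipschitz constant $L=2$ and also retain the descent inequality of [4] for nonexpansive mappings. Tuning $t$ cannot improve the worst-case dependence on $c$, and neither can any other choice of the coefficients in (2).

One question remains open. Suppose the starting point must be feasible and the line search parameters are fixed in advance. For $1<t\le8$, Theorems 3.7 and 4.5 place the threshold for $L$ between $\Lambda(t)$ and $2\sqrt t$. Theorem 4.4 shows that $\Lambda(t)$ is the best bound valid for all such parameters, but we have not determined the threshold for each individual choice.
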